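# The least $l_2$ sensitivity of an observer for positive linear systems with one unstable mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the $l_2$ sensitivity of an observer for a positive linear system can be when the observer may be nonlinear and time-varying. For geometrically decaying adjacency and systems with one unstable mode, we find the minimum exactly, for every length of observer memory, and show that a positive linear observer attains it. The same formula is a lower bound for every positive system with spectral radius greater than one. The proof uses a linearisation theorem: if the system has no eigenvalue on the unit circle, nonlinearity and time variation cannot reduce the sensitivity. Positive Luenberger observers can be worse than the optimum by an arbitrarily large factor. For other summable decay profiles, positivity can have a cost, but with one unstable mode and unrestricted memory this cost is less than a factor of two.

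## I. Introduction

Estimates of a growing population, or of the spread of an infection, are computed from measurements of individuals. Differential privacy [1] allows such estimates to be published once noise has been added to them. For the Gaussian mechanism, the standard deviation of the noise is proportional to the $l_2$ sensitivity of the estimator. An observer for an unstable system cannot ignore its measurements, so one expects the system itself to set a floor on this sensitivity.

Le Ny and Pappas [2] developed the Gaussian mechanism for dynamical systems. Later work has treated private controllers [4] and error bounds for Kalman filters driven by privatised outputs [5]. Le Ny [3] used contraction analysis to design private nonlinear observers. His adjacency relation, which we adopt, protects changes to the measurements that begin with size at most $K$ and then decay at a geometric rate $\alpha$.

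For a positive system, one would like the observer to be positive too. Positive Luenberger observers are characterised in [6], designs based on coordinate changes and positive realisations appear in [7], and [8] is a recent treatment. McGlinchey and Mason brought privacy into this setting. They bounded the $l_1$ sensitivity in [9], and in [11] they optimised that bound for compartmental systems and for prescribed convergence rates. In [10], which is our starting point, they showed that a Luenberger observer with gain $L$ and $N=\|A-LC\|<1$ has squared $l_2$ sensitivity at most
$$\frac{K^2}{1-\alpha^2}\cdot\frac{1+N\alpha}{1-N\alpha}\cdot\frac{\|L\|^2}{1-N^2},$$
and they described how to minimise this expression over positive designs.

These observer designs minimise an upper bound within a chosen family. We ask for the least sensitivity of *any* observer, and whether a positive linear observer can reach it. We know of no earlier answer to either question.

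Suppose that the Perron root $\lambda>1$ of $A$ is algebraically simple and that all other eigenvalues lie in the open unit disc. Let $v\ge0$ be the unit Perron vector, with $Cv\neq0$. We prove that the least sensitivity is
$$
\frac{K\lambda}{\|Cv\|}\times
\begin{cases}
\dfrac{\sqrt{\lambda^2-1}}{\lambda-\alpha}, & \alpha\lambda\le 1,\\[3mm]
\dfrac{1}{\sqrt{1-\alpha^2}}, & \alpha\lambda\ge 1.
\end{cases}\tag{1}
$$
A positive linear observer with two states attains this value, whatever the dimension of the system. When $\alpha\lambda<1$, each additional step of memory strictly lowers the achievable sensitivity. When $\alpha\lambda\ge1$, it is optimal to use only the latest measurement.

Several ingredients have precedents. For scalar systems, linear time-invariant observers and $\alpha=0$, formula (1) is the classical $H_2$ limit familiar from stabilisation under a signal-to-noise constraint [12]. Results showing that nonlinear or time-varying compensators do not improve certain induced norms appear in [13], [14], and we borrow the device of averaging over time shifts from [14]. Linearisation by invariant means is due to Lindenstrauss and Pełczyński; see [15, Ch. 7]. It does not apply directly here, since an observer of finite sensitivity need not be continuous or converge uniformly. Our lower bound uses a least favourable spectrum, as in robust filtering [16], which we realise by admissible changes of sign.

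### A. Outline of paper

Section II fixes the definitions. Section III proves the linearisation theorem. Section IV derives (1) and its finite-memory version, and gives examples that mark the limits of the result. Section V considers adjacency relations whose decay is not geometric.

## II. Differential Privacy and Observers

Inequalities between vectors, matrices and sequences are entrywise. We write $\|\cdot\|$ for the Euclidean norm of a vector, the spectral norm of a matrix and the $l_2$ norm of a sequence. The spectral radius of $A$ is $\rho(A)$, and $0^0=1$. A scalar sequence $(g_j)_{j\ge0}$ is identified with the series $g(w)=\sum_j g_jw^j$, so that products denote convolutions.

We consider the system
$$x(k+1)=Ax(k),\qquad y(k)=Cx(k),\tag{2}$$
with $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{p\times n}$. It is *positive* if $A\ge0$ and $C\ge0$. The output from the initial state $x$ is $y_x(k)=CA^kx$, $k\ge0$.

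**Definition II.1.** Let $m\in\{1,2,\dots\}\cup\{\infty\}$. An *observer with memory $m$* is a map $\Phi$ from sequences in $\mathbb R^p$ to sequences in $\mathbb R^n$ such that:

- $\Phi(y)(k)$ depends only on $k$ and on the samples $y(j)$ with $k-m\le j<k$;
- $\Phi(y_x)(k)-A^kx\to0$ as $k\to\infty$, for every $x\in\mathbb R^n_+$.

The observer is *monotone* if $y\le y'$ implies $\Phi(y)\le\Phi(y')$.

No linearity, continuity or rate of convergence is assumed.

An *envelope* is a summable nonnegative sequence $b$ with $b_0>0$. A sequence $d$ in $\mathbb R^p$ is *admissible* if, for some starting time $k_0$,
$$d(k)=0\quad(k<k_0),\qquad \|d(k)\|\le b_{k-k_0}\quad(k\ge k_0).$$
Here $k_0\ge0$, except that two-sided sequences may start at any $k_0\in\mathbb Z$. Two sequences are adjacent, written $y\sim y'$, if their difference is admissible. The relation used in [3], [10] corresponds to the *geometric envelope*
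$$b_k=K\alpha^k,\qquad K>0,\quad 0\le\alpha<1.\tag{3}$$

**Definition II.2.** The $l_2$ sensitivity of $\Phi$ is
$$\Delta(\Phi)=\sup_{y\sim y'}\|\Phi(y)-\Phi(y')\|.$$

Adding white Gaussian noise of standard deviation $\kappa_{\delta,\epsilon}\Delta(\Phi)$ to each component of $\Phi(y)$ gives $(\epsilon,\delta)$-differential privacy, where $\kappa_{\delta,\epsilon}$ depends only on the privacy parameters [2], [3].

A *filter* is a map of the form
$$(Gy)(k)=\sum_{j=1}^kG_jy(k-j),\qquad G_j\in\mathbb R^{n\times p}.$$
It has memory $m$ if $G_j=0$ for $j>m$, and it is *positive* if every $G_j\ge0$. Changing a single sample shows that
$$\Delta(G)^2\ge b_0^2\sum_j\|G_je\|^2\quad\text{for every unit vector }e.\tag{4}$$
Together with Young's inequality, this shows that $\Delta(G)$ is finite exactly when $\sum_j\|G_j\|^2$ is finite.

A Luenberger observer started from zero is the filter $G_j=(A-LC)^{j-1}L$, with $\rho(A-LC)<1$. In [6], [10] it is called positive if $0\le LC\le A$. For a single output with $C\ge0$ and $C\neq0$, this makes it a positive filter.

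## III. Sensitivity for General Observers

In this section, the envelope is arbitrary and (2) need not be positive. Let $\mathcal U$ be the real spectral subspace of $A$ for the eigenvalues of modulus greater than one. Negative powers of $A$ always refer to its restriction to $\mathcal U$, where they decay geometrically.

### A. Linear observers

We first express the convergence of a filter as an interpolation condition.

**Lemma III.1.** Let $G$ be a filter of finite sensitivity. If $G$ is an observer, then
$$\sum_{j\ge1}G_jCA^{-j}x=x\qquad\text{for all }x\in\mathcal U.\tag{5}$$
The converse holds if $A$ has no eigenvalue of modulus one.

**Proof:** Write $Px$ for the left side of (5). For $x\in\mathcal U$,
$$(Gy_x)(k)-PA^kx=-\sum_{i\ge1}G_{k+i}CA^{-i}x\longrightarrow0.$$
If $G$ is an observer, then by linearity it converges for all initial states. Hence $(P-I)A^k\to0$ on $\mathcal U$, and multiplying on the right by $A^{-k}$ gives $P=I$ on $\mathcal U$.

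Conversely, (5) and the display give convergence for $x\in\mathcal U$. If $x$ lies in the stable subspace, then $y_x$ is summable. Thus $Gy_x$ is square summable and tends to zero, as does $A^kx$. These two subspaces span $\mathbb R^n$ when no eigenvalue has modulus one. ∎

### B. Linearising an observer

**Theorem III.1.** Let $\Phi$ be an observer with memory $m$ and finite sensitivity. Then there is a filter $G$ with memory $m$ that satisfies (5) and $\Delta(G)\le\Delta(\Phi)$. If $\Phi$ is monotone, $G$ can be taken to be positive. If $A$ has no eigenvalue of modulus one, $G$ is an observer.

We use two standard tools. Every abelian group has an *invariant mean* $\mathrm M$, that is, a positive, translation-invariant linear functional on its bounded real functions with $\mathrm M1=1$ [15]. A *Banach limit* $\mathrm{LIM}$ is a positive, shift-invariant linear functional on bounded sequences that extends the usual limit. We apply both componentwise. Testing against unit vectors gives $\|\mathrm Mf\|\le\sup\|f\|$ and $\|\mathrm{LIM}f\|\le\limsup\|f\|$ in any finite dimension. Bounds on $l_2$ norms are therefore preserved, since they can be checked on finite sets of times.

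**Proof:** Put $\Delta=\Delta(\Phi)$ and $c=\Delta/b_0$. A change of size at most $b_0$ in one sample is admissible. Changing the relevant samples one at a time, in steps of at most this size, gives
$$\|\Phi(y)(k)-\Phi(y')(k)\|\le\Delta k+c\sum_{\max(0,k-m)\le j<k}\|y(j)-y'(j)\|.\tag{6}$$

*Step 1: a uniform error bound.* The sets
$$\{x\in\mathbb R^n_+:\ \|\Phi(y_x)(k)-A^kx\|\le N\text{ for all }k\},\qquad N=1,2,\dots,$$
cover $\mathbb R^n_+$. By Baire's theorem, the closure of one of them contains an open ball $B$, with centre $\bar x$ say. Fix $k$, approximate $x\in B$ by points of that set, and apply (6). This yields
$$\|\Phi(y_x)(k)-A^kx\|\le N+\Delta k\qquad(x\in B,\ k\ge0).\tag{7}$$

*Step 2: rescaling.* Let $X$ be the vector space of sequences $u:\mathbb Z\to\mathbb R^p$ with $\sum_{j<0}\|u(j)\|<\infty$. For $x\in\mathcal U$, it contains the two-sided output $\tilde y_x(j)=CA^jx$. For $u\in X$ and integers $t\ge1$, put
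$$(Y_tu)(j)=y_{\bar x}(j)+t^2u(j-t),\qquad j\ge0.$$
For $k\in\mathbb Z$, define
$$\Psi(u)(k)=\mathop{\mathrm{LIM}}_{t\to\infty}\ t^{-2}\big[\Phi(Y_tu)(t+k)-\Phi(y_{\bar x})(t+k)\big].$$
The expression is defined for large $t$ and is bounded by (6). We claim that $\Psi$ has three properties.

- **(P1)** $\|\Psi(u)(k)-\Psi(u')(k)\|\le c\sum_{k-m\le j<k}\|u(j)-u'(j)\|$.
- **(P2)** $\|\Psi(u+d)-\Psi(u)\|\le\Delta$ for every admissible two-sided $d$.
- **(P3)** $\Psi(\tilde y_x)(k)=A^kx$ for all $x\in\mathcal U$ and $k\in\mathbb Z$.

Property (P1) follows from (6), because $(t+k)/t^2\to0$. For (P2), suppose that $d$ starts at $k_0$. When $t+k_0\ge0$, the sequences $Y_tu$ and $Y_t(u+d)$ are joined by $t^2$ adjacency steps, so their images differ by at most $t^2\Delta$.

For (P3), note that $Y_t\tilde y_x=y_{x_t}$, where $x_t=\bar x+t^2A^{-t}x$. This point lies in $B$ for large $t$. By (7), the bracket defining $\Psi$ then equals $t^2A^kx+O(t)$.

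*Step 3: linearity.* Using invariant means on the additive groups $X$ and $\mathcal U$, define
$$\Lambda(u)(k)=\mathop{\mathrm M}_{a\in X}\ \mathop{\mathrm M}_{x\in\mathcal U}\big[\Psi(a+\tilde y_x+u)(k)-\Psi(a+\tilde y_x)(k)\big].$$
The bracket is bounded in $(a,x)$ by (P1). Invariance in $a$ gives $\Lambda(u+u')=\Lambda(u)+\Lambda(u')$, and so $\Lambda$ inherits (P1) and (P2). Additivity and the continuity supplied by (P1) make $\Lambda$ linear.

To verify (P3), take $u=\tilde y_{x'}$ and fix $a$ and $k$. The function
$$f(x)=\Psi(a+\tilde y_x)(k)-\Psi(\tilde y_x)(k)$$
is bounded on $\mathcal U$ by (P1). The bracket equals $f(x+x')-f(x)+A^kx'$, and its mean over $x$ is $A^kx'$.

*Step 4: time invariance.* Let $(\tau u)(j)=u(j-1)$, and put
$$\Gamma(u)(k)=\mathop{\mathrm M}_{i\in\mathbb Z}\Lambda(\tau^iu)(k+i).$$
Shifts preserve admissibility, and $\tau^i\tilde y_x=\tilde y_{A^{-i}x}$. Thus each linear map being averaged satisfies (P1)–(P3), and so does $\Gamma$. Invariance of the mean shows that $\Gamma$ commutes with $\tau$. By (P1), it therefore has the form
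$$\Gamma(u)(k)=\sum_{j=1}^mG_ju(k-j).$$
Now (P2) gives $\Delta(G)\le\Delta$, and (P3) at $k=0$ gives (5).

If $\Phi$ is monotone, then so are $\Psi$, $\Lambda$ and $\Gamma$, and hence $G_j\ge0$. The last assertion follows from Lemma III.1. ∎

When $A$ has no eigenvalue of modulus one, minimising the sensitivity over all observers is thus a convex problem: minimise the norm $\Delta(G)$ subject to the linear constraints (5).

## IV. Optimal Observers for Positive Systems

From now on, (2) is positive and
$$\lambda=\rho(A)>1,\qquad \mu=1/\lambda.$$
By the Perron–Frobenius theorem, there is a unit vector $v\ge0$ with $Av=\lambda v$. We assume that $Cv\ne0$, since otherwise $y_v=y_0$ and no observer exists. We say that the system has *one unstable mode* if $\lambda$ is algebraically simple and all other eigenvalues lie in the open unit disc.

**Problem IV.1.** Determine the infimum $\Delta_m$ of the sensitivity over all observers with memory $m$. Compare it with the infimum $\Delta_m^+$ over those observers that are positive filters.

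### A. Reduction to a scalar problem

Define
$$\mathcal G_m=\{g\in l_2:\ g(\mu)=1,\ g_j=0\text{ for }j\ge m\},$$
$$\mathcal D=\{d:\ |d_k|\le b_k\text{ for all }k\ge0\},\qquad \sigma(g)=\sup_{d\in\mathcal D}\|gd\|.$$
If $g\ge0$, then $|gd|\le gb$ termwise, so $\sigma(g)=\|gb\|$.

**Lemma IV.1.** For every envelope,
$$\Delta_m\ge\frac{\lambda}{\|Cv\|}\inf_{g\in\mathcal G_m}\sigma(g),\qquad 
\Delta_m^+\ge\frac{\lambda}{\|Cv\|}\inf_{g\in\mathcal G_m,\ g\ge0}\sigma(g).$$
If the system has one unstable mode, both are equalities. In that case, each $g\in\mathcal G_m$ gives an observer
$$G_{j+1}=\lambda g_j\,\frac{v(Cv)^T}{\|Cv\|^2}\tag{8}$$
of sensitivity $\lambda\sigma(g)/\|Cv\|$.

**Proof:** By Theorem III.1, it is enough to bound $\Delta(G)$ for a filter of memory $m$ and finite sensitivity that satisfies (5). Put $g_j=\mu\,v^TG_{j+1}Cv$. Taking $x=v$ in (5) shows that $g\in\mathcal G_m$, and $g\ge0$ if $G$ is positive. For $d\in\mathcal D$, the input $y(k)=d_kCv/\|Cv\|$ is admissible, and
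$$v^T(Gy)(k+1)=\frac{\lambda}{\|Cv\|}(gd)_k.$$
Hence $\Delta(G)\ge\lambda\sigma(g)/\|Cv\|$.

With one unstable mode, $\mathcal U$ is spanned by $v$. The filter (8) satisfies (5), so it is an observer by Lemma III.1. As $y$ ranges over the admissible inputs starting at $k_0$, the sequence $d_k=(Cv)^Ty(k_0+k)/\|Cv\|$ ranges over $\mathcal D$. Since $\|Gy\|=\lambda\|gd\|/\|Cv\|$, the sensitivity is as stated. ∎

If $g$ changes sign, the worst perturbation need not be $b$. We shall bound $\sigma(g)$ by averaging over sign patterns. Write $R_j=\sum_kb_kb_{k+j}$ for $j\ge0$.

**Lemma IV.2.** For $g\in l_2$ and $0\le r\le1$,
$$\sigma(g)^2\ge\sum_{i,j\ge0}g_ig_j\,r^{|i-j|}R_{|i-j|}.\tag{9}$$

**Proof:** Let $s_0=1$, and obtain $s_{k+1}$ from $s_k$ by changing its sign with probability $(1-r)/2$, independently at each step. Then $\mathbb E s_is_j=r^{|i-j|}$. The sequence $d_k=s_kb_k$ lies in $\mathcal D$, and expanding $\mathbb E\|gd\|^2$ gives the right side of (9). The expansion converges absolutely because $g\in l_2$ and $b\in l_1$. ∎

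### B. Minimising the sensitivity

For the rest of this section, the envelope is (3). Put
$$\beta=\min\{\alpha,\mu\},\qquad \gamma_m=1-\alpha^2+(\mu-\beta)^2\sum_{j=0}^{m-2}\mu^{2j},$$
where the sum is empty for $m=1$.

**Lemma IV.3.** The minimum of $\sigma$ on $\mathcal G_m$ is $K/\sqrt{\gamma_m}$. It is attained only at $g^*=h/h(\mu)$, where
$$h(w)=1-\beta^2+(\mu-\beta)(w-\beta)\sum_{j=0}^{m-2}\mu^jw^j.\tag{10}$$
Moreover, $g^*\ge0$.

**Proof:** For $m=1$, we have $h=1-\beta^2>0$. For $m\ge2$, the coefficients of $h$ are
$$h_0=1-\beta\mu,\qquad h_j=(\mu-\beta)(1-\beta\mu)\mu^{j-1}\quad(1\le j\le m-2),$$
together with $h_{m-1}=(\mu-\beta)\mu^{m-2}$ when $m$ is finite. Thus $g^*$ is nonnegative and lies in $\mathcal G_m$.

Consider the form $Q(g,f)=\sum_{i,j}g_if_j\beta^{|i-j|}$. It is a bounded inner product on $l_2$, since its symbol $(1-\beta^2)/|1-\beta e^{\mathrm i\omega}|^2$ is bounded and positive. Here $R_j=K^2\alpha^j/(1-\alpha^2)$. Apply (9) with $r=1$ if $\alpha\le\mu$, and with $r=\mu/\alpha$ otherwise. In both cases,
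$$\sigma(g)^2\ge\frac{K^2}{1-\alpha^2}\,Q(g,g).\tag{11}$$
Equality holds at $g^*$. Indeed, if $\alpha\le\mu$, then $\beta=\alpha$ and both sides equal $\|g^*b\|^2$. If $\alpha>\mu$, then $g^*=1$ and both sides equal $\|b\|^2$.

It remains to minimise $Q(g,g)$. For $i,j\ge0$,
$$Q\big(w^i,w^j(w-\beta)\big)=\beta^{|i-j-1|}-\beta^{1+|i-j|}=
\begin{cases}0,&i\le j,\\(1-\beta^2)\beta^{i-j-1},&i>j.\end{cases}$$
Therefore, for $0\le i<m$,
$$Q(w^i,h)=(1-\beta^2)\Big[\beta^i+(\mu-\beta)\sum_{j<i}\mu^j\beta^{i-j-1}\Big]=(1-\beta^2)\mu^i.$$
It follows that $Q(g,h)=1-\beta^2$ for every $g\in\mathcal G_m$. In particular, $g-g^*$ is $Q$-orthogonal to $g^*$, and
$$Q(g,g)=\frac{1-\beta^2}{h(\mu)}+Q(g-g^*,g-g^*).$$
With (11), this shows that $g^*$ is the unique minimiser of $\sigma$, and that
$$\sigma(g^*)^2=\frac{K^2(1-\beta^2)}{(1-\alpha^2)h(\mu)}.$$
If $\beta=\alpha$, then $h(\mu)=\gamma_m$. If $\beta=\mu$, then $h(\mu)=1-\beta^2$ and $\gamma_m=1-\alpha^2$. Either way, the value is $K^2/\gamma_m$. ∎

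We can now state the main result.

**Theorem IV.1.** Let (2) be positive, with $\lambda=\rho(A)>1$ and $Cv\ne0$, and let the envelope be (3). For $1\le m\le\infty$, every observer $\Phi$ with memory $m$ satisfies
$$\Delta(\Phi)\ge\frac{K\lambda}{\|Cv\|\sqrt{\gamma_m}}.\tag{12}$$
A positive filter attains this bound, so that $\Delta_m^+=\Delta_m$, in each of the following cases:

1. the system has one unstable mode;
2. $C=I$ and $\|A\|=\rho(A)$.

**Proof:** The bound and case 1 follow from Lemmas IV.1 and IV.3.

In case 2, take $G_{j+1}=g_j^*\mu^jA^{j+1}\ge0$. Then $\|G_{j+1}\|\le\lambda g_j^*$, so
$$\Delta(G)\le\lambda\|g^*b\|=K\lambda/\sqrt{\gamma_m}.$$
This matches (12), as $\|Cv\|=1$. Since $g^*(\mu)=1$ and $g_j^*=O(\mu^j)$,
$$A^kx-(Gy_x)(k)=A^kx\sum_{j\ge k}g_j^*\mu^j=O(\lambda^k\mu^{2k})\longrightarrow0.$$
Hence $G$ is an observer. ∎

Case 2 includes fully measured systems in which $A$ is symmetric or a multiple of a doubly stochastic matrix. These may have any number of unstable eigenvalues.

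In both cases, (12) is the exact trade-off between the sensitivity and the number of steps for which a corrupted sample can affect the estimate. If $\alpha\lambda\ge1$, then $\gamma_m=1-\alpha^2$ for all $m$. If $\alpha\lambda<1$, then $\gamma_m$ increases strictly to
$$\gamma_\infty=1-\alpha^2+\frac{(\mu-\alpha)^2}{1-\mu^2}=\frac{(\lambda-\alpha)^2}{\lambda^2-1}.$$
This proves (1).

For $m=\infty$, the minimiser is
$$g^*(w)=\frac{1-\mu^2}{1-\beta\mu}\cdot\frac{1-\beta w}{1-\mu w}.$$
In case 1, the optimal observer (8) therefore has the following positive realisation, started from zero:
$$\begin{aligned}
\xi_1(k+1)&=(Cv)^Ty(k)/\|Cv\|^2,\\
\xi_2(k+1)&=(\mu-\beta)\,\xi_1(k)+\mu\,\xi_2(k),\\
z(k)&=\frac{\lambda^2-1}{\lambda-\beta}\,\big(\xi_1(k)+\xi_2(k)\big)\,v.
\end{aligned}\tag{13}$$
It tracks the Perron mode and leaves the stable modes to decay at their natural rates.

The bound (12) also holds for observers defined only on nonnegative sequences. Such an observer extends to all sequences by first replacing negative entries with zero, an operation that preserves adjacency.

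### C. Limits of the result

We begin with the system used as an illustration in [10].

**Example IV.1.** Let
$$A=\begin{pmatrix}1/4&1/2\\1/2&1\end{pmatrix},\qquad C=\begin{pmatrix}1/3&2/3\end{pmatrix}.$$
The eigenvalues are $5/4$ and $0$, with $v=(1,2)^T/\sqrt5$ and $\|Cv\|=\sqrt5/3$. For $\alpha\le4/5$,
$$\Delta_\infty=\frac{9\sqrt5\,K}{4(5-4\alpha)}.$$
When $0<\alpha<4/5$, no Luenberger observer attains this value. Indeed, $v^T$ is a left eigenvector of $A-LC$ for every $L$, so the sequence $g$ in the proof of Lemma IV.1 is geometric. The unique minimiser $g^*$ is not.

The loss from insisting on a positive Luenberger observer can be arbitrarily large, even in dimension two.

**Example IV.2.** For $0<\eta<1$, let
$$A=\begin{pmatrix}2&0\\1+\eta&1-\eta\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix}.$$
There is one unstable mode, with $\lambda=2$ and $v=(1,1)^T/\sqrt2$. Hence $\Delta_\infty^+$ does not depend on $\eta$. The gain $L=(2,1+\eta)^T$ meets all the constraints of [10], including $\|A-LC\|<1$.

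For any positive Luenberger observer, let $a_j$ be the second entry of $(A-LC)^{j-1}L$. The lower right entry of $A-LC$ is $1-\eta$, so $a_{j+1}\ge(1-\eta)a_j$. By (5), $\sum_{j\ge1}2^{-j}a_j=1$, so some $a_j$ is at least $1$. Now (4) gives
$$\Delta(G)^2\ge\frac{K^2}{1-(1-\eta)^2}\ge\frac{K^2}{2\eta}.$$

Outside the two cases of Theorem IV.1, positivity itself can be arbitrarily costly.

**Example IV.3.** For $0<\eta<1$, let
$$A=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad C=\begin{pmatrix}1&0\\0&\eta\end{pmatrix}.$$
The system is observable from its first output alone, so $\Delta_\infty$ is bounded independently of $\eta$. Positive observers exist, for instance with $L=AC^{-1}$.

Take $x=(1,-1)^T$ in (5), noting that $Ax=2x$. For a positive filter, the second component gives $\eta\sum_{j\ge1}2^{-j}(G_j)_{22}\ge1$. Hence some $(G_j)_{22}$ is at least $1/\eta$, and $\Delta_\infty^+\ge K/\eta$ by (4).

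## V. Other Adjacency Envelopes

We now ask how far the equality $\Delta_\infty^+=\Delta_\infty$ depends on geometric decay. Throughout this section, the positive system has one unstable mode and $m=\infty$.

### A. One observer for all envelopes

The choice $g^0(w)=(1-\mu^2)/(1-\mu w)$ in (8) gives the positive observer
$$\xi(k+1)=\mu\,\xi(k)+\frac{(Cv)^Ty(k)}{\|Cv\|^2},\qquad z(k)=(\lambda-\mu)\,\xi(k)\,v.\tag{14}$$
This is the classical design that reflects the unstable pole in the unit circle. It makes no use of the envelope, yet it is always close to optimal.

**Theorem V.1.** For a positive system with one unstable mode and any envelope, the sensitivity of (14) is at most $(1+1/\lambda)\Delta_\infty$. In particular, $\Delta_\infty^+<2\Delta_\infty$. For this observer, no smaller factor than $1+1/\lambda$ is valid for all envelopes.

**Proof:** All integrals are with respect to normalised measure on $[-\pi,\pi]$. Put $D(\omega)=1-2\mu\cos\omega+\mu^2$. The Poisson formula gives
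$$S(\omega):=\sum_{j\in\mathbb Z}\mu^{|j|}R_{|j|}e^{\mathrm ij\omega}=\int\frac{1-\mu^2}{D(\omega-\theta)}\,|b(e^{\mathrm i\theta})|^2\,d\theta.$$
As $g^0\ge0$, we have $\sigma(g^0)^2=\|g^0b\|^2=(1-\mu^2)S(0)>0$.

The average of $D(\omega-\theta)$ and $D(\omega+\theta)$ is $\bar D=1-2\mu\cos\omega\cos\theta+\mu^2$. Expanding shows that
$$D(\omega)D(\theta)-(1-\mu)^2\bar D=2\mu(1+\mu^2)(1-\cos\omega)(1-\cos\theta)\ge0.$$
By convexity of the reciprocal,
$$\frac12\left[\frac1{D(\omega-\theta)}+\frac1{D(\omega+\theta)}\right]\ge\frac1{\bar D}\ge\frac{(1-\mu)^2}{D(\omega)D(\theta)}.$$
Since $|b(e^{\mathrm i\theta})|^2$ is even, integration gives $S(\omega)\ge(1-\mu)^2S(0)/D(\omega)$.

Let $g\in\mathcal G_\infty$ and $f=g/(1-\mu w)$. By (9) with $r=\mu$,
$$\sigma(g)^2\ge\int|g(e^{\mathrm i\omega})|^2S(\omega)\,d\omega\ge(1-\mu)^2S(0)\|f\|^2.$$
The Cauchy–Schwarz inequality gives $\|f\|^2\ge(1-\mu^2)f(\mu)^2=1/(1-\mu^2)$. Hence $\sigma(g^0)\le(1+\mu)\sigma(g)$, and Lemma IV.1 gives the bound.

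For the envelope (3) with $\alpha\ge\mu$, the squared ratio of the sensitivity of (14) to $\Delta_\infty$ is $(1-\mu^2)(1+\alpha\mu)/(1-\alpha\mu)$. This tends to $(1+\mu)^2$ as $\alpha\to1$. ∎

### B. The role of geometric decay

Although the cost of positivity is bounded, it need not vanish.

**Proposition V.1.** Suppose that the positive system has one unstable mode, that $b_k>0$ for all $k$, and that
$$\lambda R_1<R_0,\qquad \lambda^kb_k\to\infty.$$
Then $\Delta_\infty<\Delta_\infty^+$.

**Proof:** The nonnegative members of $\mathcal G_\infty$ form a closed convex subset of $l_2$. On this set, $\sigma(g)=\|gb\|$ is continuous, convex and at least $b_0\|g\|$, so it has a minimiser $g$. By Lemma IV.1, it suffices to find a member of $\mathcal G_\infty$ with a smaller value of $\sigma$.

The monomials $\lambda^jw^j$ in $\mathcal G_\infty$ have $\sigma^2\ge R_0$. For small $t>0$, the nonnegative sequence $1+t(w-\mu)$ has
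$$\sigma^2=R_0+2t(R_1-\mu R_0)+O(t^2)<R_0.$$
Thus $g$ is not a monomial. Let $i$ and $i+q$ be the first two indices at which it is positive, and put $e=gb$.

Suppose that $d\in\mathcal D$ attains $\|gd\|=\|e\|$. Then $|gd|=e$ termwise, so no cancellation occurs in any term. The term of index $k+i$ shows that $|d_k|=b_k$ and that $(gd)_{k+i}$ has the sign of $d_k$. The term of index $k+i+q$ shows that $d_k$ and $d_{k+q}$ have the same sign. So the signs of $gd$ are $q$-periodic from index $i$ onwards.

For a positive multiple $N$ of $q$, define
$$\psi(d)=\langle gd,(w^N-\mu^N)gd\rangle,\qquad d\in\mathcal D.$$
At every maximising $d$, it takes the same value
$$\psi_0=\langle e,w^Ne\rangle-\mu^N\|e\|^2\ge g_i^2b_0b_N-\mu^N\|e\|^2.$$
Since $\lambda^Nb_N\to\infty$, we can fix $N$ so that $\psi_0>0$.

The sequence $g^{(t)}=\big(1-t(w^N-\mu^N)\big)g$ lies in $\mathcal G_\infty$. For all $d\in\mathcal D$,
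$$\|g^{(t)}d\|^2\le\|gd\|^2-2t\psi(d)+4t^2\|e\|^2.$$
The set $\mathcal D$ is compact in $l_1$, and $\psi(d)$ and $\|gd\|$ are continuous on it. On the compact subset where $\psi\le\psi_0/2$, the quantity $\|gd\|^2$ is therefore below $\|e\|^2$ by a fixed margin. Elsewhere, the right side is at most $\|e\|^2-t\psi_0+4t^2\|e\|^2$. Hence $\sigma(g^{(t)})<\sigma(g)$ for small $t>0$. ∎

An envelope is *log-convex* if it is strictly positive and $b_{k+1}/b_k$ is nondecreasing. Examples are mixtures of geometric decays and the power laws $(k+1)^{-s}$ with $s>1$.

**Corollary V.1.** Let $b$ be a log-convex envelope. Then $\Delta_\infty^+=\Delta_\infty$ for every positive system with one unstable mode if and only if $b$ is geometric.

**Proof:** Sufficiency is Theorem IV.1. For necessity, let $a=\lim_k b_{k+1}/b_k$, so that $a\le1$ by summability. If $b$ is not geometric, then $b_1<ab_0$ and hence $R_1<aR_0$. Any $\lambda$ with $R_1/R_0<1/\lambda<a$ exceeds one and satisfies the hypotheses of Proposition V.1. ∎

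## VI. Conclusions and Future Work

For positive systems with one unstable mode and geometric adjacency, we have found the least $l_2$ sensitivity of any observer, for each length of memory. With unrestricted memory, the positive observer (13) attains it. Positivity therefore costs nothing in this setting, although restricting to positive Luenberger observers can cost an unbounded factor. Among log-convex envelopes, only geometric decay makes positivity free for all such systems.

Three questions remain open.

- With several unstable modes and none on the unit circle, Theorem III.1 gives a convex problem, but we have solved it in closed form only when $C=I$ and $\|A\|=\rho(A)$. For which other systems is (12) attained?
- With one unstable mode, the supremum of $\Delta_\infty^+/\Delta_\infty$ over systems and envelopes lies in $(1,2]$. What is its value?
- Our lower bounds concern sensitivity, and hence mechanisms that calibrate output noise to it. What are the corresponding limits on the estimation error of arbitrary private mechanisms?
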